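\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ND}{\mathcal{N}}
\newcommand{\Kol}{\operatorname{Kol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dm}{\diamondsuit}

\begin{document}

\title[Gaussian approximation for barycenters: a short proof]
{A short proof of the Gaussian approximation for penalized Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Buzun's finite-sample linear expansion and Gaussian
approximation for the Fourier coefficients of a regularized $W_1$ barycenter.
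The rates in the number of measures ($n$) and the number of coefficients ($p$)
are kept or improved, and the entropy terms disappear. The main observation is
that the hypotheses of the theorem already bound the dimension of the model.
\end{abstract}

\maketitle

\section{Introduction}

The distance $W_1$ between two probability densities is the largest difference
between their integrals of a $1$-Lipschitz function. Fix $\varepsilon>0$ and a
probability density $G$. Penalizing the test function gives the regularized
distance
\[
\widetilde W_1(\varphi,\varphi')=\max_{\|\nabla f\|\le1}
\Big\{\int f\,(\varphi-\varphi')-\varepsilon\int\|\nabla f\|^2G\Big\}.
\]
For i.i.d.\ random densities $\varphi_1,\dots,\varphi_n$, the \emph{empirical
barycenter} minimizes $\sum_i\widetilde W_1(\varphi,\varphi_i)$, and the
\emph{reference barycenter} minimizes the expectation of this sum. For example,
take measures on the line and keep only linear test functions. The distance is
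then Huber's loss of the difference of the means, and the barycenter is Huber's
location estimator. We will treat the general case as a location problem too.

Wasserstein barycenters were introduced by \citet{AC}. Central limit theorems
are known for the Bures--Wasserstein case \citep{KSS} and for an entropic
penalty \citep{CEK}. The present model is due to \citet{Buzun}. He considers the
suitably normalized error $T$ of the first $p$ Fourier coefficients of the
barycenter, and obtains
\[
T\approx\sum_{i=1}^n\xi_i\approx Z
\]
with independent $\xi_i$ and Gaussian $Z$. Both errors are of order $n^{-1/2}$
up to logarithms. Normal approximation of general M-estimators, under other
assumptions, is studied by \citet{SZ} and \citet{BF}.

Buzun's proof is the only one we know. It bounds the Hessian of the distance
through infimal convolutions of support functions. It controls an empirical
process by Dudley's integral, Bousquet's inequality and the entropy of
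ellipsoids. It then derives two Berry--Esseen theorems from Stein's equation. We
replace these three parts as follows.
\begin{enumerate}
\item Only the gradient of the distance is needed. Its properties follow by
adding two optimality conditions.
\item One integration by parts bounds both the bias and, after taking a trace,
the dimension. A single covering of a ball then controls the empirical process.
\item One replacement inequality gives the Gaussian approximation both in $W_1$
and for the distribution of the norm.
\end{enumerate}
No lemma of \citet{Buzun} and no central limit theorem is used. The main outside
tools are the textbook inequalities of Khintchine, Bernstein and Nelson, each
stated where it is needed.

The ingredients have known origins. Integration by parts against the density of
the data is used by \citet{Buzun} for the bias. The trace argument is the one
behind lower bounds for the gross-error sensitivity in robust statistics
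\citep[Chapter~4]{HRRS}. Localization by convexity is classical
\citep{HP,Spok}. The sources of the third step are given in
Section~\ref{s:gar}.

\emph{Statistical application.} The condition $\|T\|\le z$ defines a confidence
ellipsoid for the reference coefficients. Theorem~\ref{t:gauss} compares its
coverage with $\P(\|Z\|\le z)$.

Section~\ref{s:main} states the theorems and compares them with the original
ones. Section~\ref{s:slt} contains the facts about convex empirical risks.
Section~\ref{s:bc} applies them to barycenters and proves the theorems. The bound
for sums of independent vectors used there is proved in Section~\ref{s:gar}.

\section{The main result}\label{s:main}

Let $\{\psi_k\}_{k=1}^d$, $d\le\infty$, be a differentiable Fourier basis with
weight $G$. A density $\varphi$ has coefficients
$\theta(\varphi)=(\int\psi_k\varphi)_k$, and test functions are written as
$f=\sum_k\eta_k\psi_k$. Let $\mathcal E$ be the convex set of those $\eta$ for
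which $\|\nabla f\|\le1$ everywhere. Put
$K_{jk}=\int\langle\nabla\psi_j,\nabla\psi_k\rangle G$; this is the matrix
$K\circ G$ of \citet{Buzun}. Since $G$ is a probability density,
\begin{equation}\label{e:K}
\eta^TK\eta=\int\|\nabla f\|^2G\le1,\qquad\eta\in\mathcal E.
\end{equation}
In these coordinates
$\widetilde W_1(\varphi,\varphi')=l(\theta(\varphi)-\theta(\varphi'))$, where
\[
l(\theta)=\max_{\eta\in\mathcal E}
\{\langle\eta,\theta\rangle-\varepsilon\,\eta^TK\eta\}.
\]

\begin{definition}[barycenters model]
For i.i.d.\ vectors $\theta_i=\theta(\varphi_i)$ put
$L(\theta)=-\sum_{i=1}^nl(\theta-\theta_i)$. Let $\widehat\theta$ maximize $L$,
let $\theta^*$ maximize $\E L$, and let $D^2=-\nabla^2\E L(\theta^*)$.
\end{definition}

As in \citet{Buzun}, the parameter is unconstrained, these objects are assumed to
exist, and $D$ is invertible. The two hypotheses are also the same. With $q$ the
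density of $\theta_1$, they read
\begin{equation}\label{e:hyp}
\lambda_{\min}(DKD)\ge C_Dn,\qquad
\int\|D^{-1}\nabla q(\theta)\|\,d\theta=\frac{C_q}{\sqrt n}.
\end{equation}
Put $A=\sqrt n\,D^{-1}$ and $s=A\nabla q(\theta_1)/q(\theta_1)$. The second
hypothesis says that, for all bounded Borel functions $\phi$ and directions $v$,
\begin{equation}\label{e:ibp}
\frac{d}{d\tau}\,\E\phi(\theta_1-\tau Av)\Big|_{\tau=0}
=\E\,\phi(\theta_1)\langle v,s\rangle,\qquad \E\|s\|=C_q.
\end{equation}
For $d=\infty$ there is no Lebesgue measure, and \eqref{e:ibp}, the usual
definition of a logarithmic derivative, is the meaning of this hypothesis.

Below, $C$ denotes absolute constants. We fix $t\ge1$ and $n$ such that
\begin{equation}\label{e:size}
\rho:=\frac{C_q\sqrt t}{\varepsilon C_D^{3/2}\sqrt n}\le\frac1{20},
\qquad\text{and put}\qquad
\dm=\frac{t\,C_q}{\varepsilon C_D^2\sqrt n}.
\end{equation}

\begin{theorem}\label{t:exp}
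Under \eqref{e:hyp} and \eqref{e:size}, with probability at least $1-e^{-t}$,
\[
\|D(\widehat\theta-\theta^*)-D^{-1}\nabla L(\theta^*)\|\le300\,\dm.
\]
\end{theorem}

Split $\theta=(u,v)$, where $u$ consists of the first $p$ coefficients. With the
corresponding blocks of $D^2$, define
\[
\breve D^2=D^2_{uu}-D^2_{uv}(D^2_{vv})^{-1}D^2_{vu},\qquad
\breve\nabla=\nabla_u-D^2_{uv}(D^2_{vv})^{-1}\nabla_v,
\]
\[
T=\breve D(\widehat u-u^*),\qquad S=\breve D^{-1}\breve\nabla L(\theta^*),\qquad
\Sigma=\Var S,\qquad Z\sim\ND(0,\Sigma).
\]
Let $\sigma_-^2=\lambda_{\min}(\Sigma)$ and
$\sigma_+^2=\lambda_{\max}(\Var[D^{-1}\nabla L(\theta^*)])$. The
anti-concentration constant $C_A$ is the Lipschitz constant of
$z\mapsto\P(\|Z\|>z)$ on $\R$. Write
\[
\Kol(X,Z)=\sup_z|\P(\|X\|>z)-\P(\|Z\|>z)|.
\]

\begin{theorem}\label{t:gauss}
Under \eqref{e:hyp} and \eqref{e:size} we have $\sigma_->0$, and $T$ coincides
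with probability at least $1-e^{-t}$ with a random vector $T^\circ$ such that
\begin{align}
W_1(T^\circ,Z)&\le300\,\dm+\frac{10\sqrt p\,\log(en)}{\sqrt{C_Dn}},\label{e:W}\\
\Kol(T^\circ,Z)&\le C\,C_A\Big(\dm+\frac{\sqrt p\,\log^2(en)}{\sqrt{C_Dn}}\Big),
\label{e:KA}\\
\Kol(T^\circ,Z)&\le C\,\frac{\sigma_+}{\sigma_-^2}
\Big(\frac{\dm}{\sqrt p}+\frac{\sqrt p\,\log^2(en)}{\sqrt{C_Dn}}\Big).
\label{e:Kp}
\end{align}
In particular, the last two bounds hold for $T$ itself after adding $e^{-t}$.
\end{theorem}

\begin{remark}[rates]
In Section~2 of \citet{Buzun} the remainder of the expansion is
\[
\dm'=\frac{O(H_1+t)}{\varepsilon C_D^{3/2}\sqrt n}+O(\dm)+O\Big(\frac{H_2}n\Big),
\]
where $H_1,H_2$ are entropy terms. The bounds given there for $W_1$ and $\Kol$ are
\[
\dm'+O\Big(\frac{p\log n}{\sqrt{C_Dn}}\Big)\qquad\text{and}\qquad
O\Big(\frac{\dm'}{\sqrt p}+\frac{\sqrt p\,\log^2n}{\sqrt{C_Dn}}\Big).
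\]
So we keep only the middle term of $\dm'$, and \eqref{e:W} has $\sqrt p$ in place
of $p$.

The original bound for $\Kol$ comes from inserting $C_A=O(p^{-1/2})$ into a
weaker form of \eqref{e:KA}. Whenever that estimate of $C_A$ holds, \eqref{e:KA}
therefore implies it. The estimate fails for $\Sigma=I_p$, where $C_A$ is of
order one, but \eqref{e:Kp} gives the stated rate without it. Some dependence of
the constant on the covariance is unavoidable. Indeed, replacing
$(\theta_i,\varepsilon)$ by $(c\theta_i,c\varepsilon)$ multiplies $T$, $Z$, $\dm$
and $C_D^{-1/2}$ by $\sqrt c$, and changes neither $\rho$ nor $\Kol(T,Z)$.
\end{remark}

\begin{remark}[sample size and exceptional event]
Condition \eqref{e:size} is not displayed in the original statement, but the
original proof needs it. That proof applies its Theorem~3.1, which requires
$\mathtt rC_q/(\varepsilon C_D\sqrt n)\le1/2$, with the radius
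$\mathtt r=8(1+\sqrt{2t})/\sqrt{C_D}$. This implies \eqref{e:size}. Also, the
distances between laws are bounded there ``with probability $1-e^{-t}$'',
although they are not random. The vector $T^\circ$ makes this precise.

Neither qualification can be dropped. Take Huber's case $d=1$, $\psi_1(y)=y$. Let
$q_0$ be a smooth even density on $[-\varepsilon,\varepsilon]$, and let
$q=\frac13(q_0(\cdot+b)+q_0+q_0(\cdot-b))$. For $b>4\varepsilon$ we have
$\theta^*=0$, and $D$, $C_D$, $C_q$, $\Sigma$ do not depend on $b$. With
probability $3^{-n}$ all observations, and hence $\widehat\theta$, are at least
$b-\varepsilon$. As $b\to\infty$, the expansion fails for $t=2n$, and
$W_1(T,Z)\to\infty$.
\end{remark}

\begin{remark}[dimension]
We allow $d=\infty$, as \citet{Buzun} does. However, Property~2 below shows that
\eqref{e:hyp} forces $d\le C_q/\sqrt{C_D}$. Thus the original theorems and ours
are really statements about finite bases. For a finite basis with bounded
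gradients and $K$ invertible the hypotheses are mild, since $l$ is then a
positive definite quadratic form near $0$. It suffices that $q$ has a finite mean
and an integrable gradient, and is positive near $\theta^*$.
\end{remark}

\section{Statistical learning theory}\label{s:slt}

In this section $d<\infty$.

\subsection{General approach}

\begin{lemma}\label{l:loc}
Let $g$ be the gradient of a convex $C^1$ function on $\R^d$. Suppose that
$\|g(x)-g(0)-x\|\le\delta$ for $\|x\|\le r$, and that $\|g(0)\|+\delta<r$. Then
the function attains its minimum, and every minimizer $\widehat x$ satisfies
$\|\widehat x\|\le r$ and $\|\widehat x+g(0)\|\le\delta$.
\end{lemma}

\begin{proof}
On the sphere $\|x\|=r$ we have $\langle g(x),x\rangle\ge r(r-\|g(0)\|-\delta)>0$.
By convexity, the function increases strictly along each ray beyond this sphere.
So the minimum is attained, and only in the ball. Now use $g(\widehat x)=0$.
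\end{proof}

\subsection{Independent models}

Write $\|\xi\|_k=(\E\|\xi\|^k)^{1/k}$. By Markov's inequality,
\begin{equation}\label{e:markov}
\P(\|\xi\|>2\|\xi\|_k)\le16^{-t}\qquad\text{for }k\ge4t.
\end{equation}
If i.i.d.\ vectors $\xi_i$ take values in a ball of radius $b$, then
\begin{equation}\label{e:mom}
\Big\|\frac1n\sum_i\xi_i-\E\xi_1\Big\|_k\le2b\sqrt{k/n},\qquad k\ge2.
\end{equation}
To see this, move the center of the ball to $0$ and symmetrize with random signs
$\epsilon_i$, at the cost of a factor $2$. Given the $\xi_i$, apply Khintchine's
inequality $\|\sum\epsilon_ic_i\|_k^2\le k\sum c_i^2$ to each coordinate, and add
the results by the triangle inequality in $L^{k/2}$.

The next lemma uses one step of Kolmogorov's chaining. One step suffices because
the increment bound has the same form at every point and scale.

\begin{lemma}\label{l:sup}
Let $g_i:\R^d\to\R^d$ be i.i.d.\ bounded random maps such that
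\begin{equation}\label{e:coco}
\|g_i(x)-g_i(y)-\tfrac\beta2(x-y)\|\le\tfrac\beta2\|x-y\|\qquad\text{for all }x,y.
\end{equation}
Put $\zeta=\frac1n\sum_ig_i-\E g_1$. For each $r>0$, with probability at least
$1-16^{-t}$,
\[
\sup_{\|x\|\le r}\|\zeta(x)-\zeta(0)\|\le13\beta r\sqrt{dt/n}.
\]
\end{lemma}

\begin{proof}
Take $k=4dt$. By \eqref{e:mom} and \eqref{e:coco},
$\|\zeta(x)-\zeta(y)\|_k\le\beta\|x-y\|\sqrt{k/n}$. Put
\[
\omega(y,r)=\sup_{\|x-y\|\le r}\|\zeta(x)-\zeta(y)\|,\qquad
\Phi=\sup_{y,\,r>0}\frac{\|\omega(y,r)\|_k}{r}.
\]
Since $\zeta$ is $\beta$-Lipschitz, $\Phi$ is finite. By comparing volumes, the
ball of radius $r$ about $y$ is covered by at most $9^d$ balls of radius $r/4$
with centers $y_j$ in it. Hence
\[
\omega(y,r)\le\max_j\{\|\zeta(y_j)-\zeta(y)\|+\omega(y_j,r/4)\}.
\]
Bound the $k$-th power of the maximum by the sum of the $k$-th powers. Since
$9^{d/k}\le\sqrt3$, this gives $\Phi\le\sqrt3\,(\beta\sqrt{k/n}+\Phi/4)$. So
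$\Phi\le3.1\,\beta\sqrt{k/n}$, and \eqref{e:markov} finishes the proof.
\end{proof}

\section{Barycenters model}\label{s:bc}

Use the coordinates $\theta=\theta^*+Ax$, and put
\[
l_i(x)=l(\theta^*+Ax-\theta_i),\qquad a=C_D^{-1/2},\qquad
\beta=\frac{a^2}{2\varepsilon}.
\]
Then $\rho=2\beta aC_q\sqrt{t/n}$ and $\dm=a\rho\sqrt t$. The first hypothesis in
\eqref{e:hyp}, applied to the vector $D^{-1}\eta$, becomes
\begin{equation}\label{e:A}
\|A\eta\|^2\le a^2\,\eta^TK\eta.
\end{equation}
The following two properties are proved for any $d\le\infty$.

\medskip\noindent\textbf{Property 1.}
\emph{The function $l_i$ is convex and $C^1$. Its gradient $g_i$ satisfies
$\|g_i\|\le a$ and \eqref{e:coco}. In particular, $g_i$ is $\beta$-Lipschitz.}

\begin{proof}
The function $l_i$ is a maximum of affine functions. If $\eta_x$ is the maximizer
at $x$, then $g_i(x)=A\eta_x$ is a subgradient. Its norm is at most $a$ by
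\eqref{e:K} and \eqref{e:A}. Optimality of $\eta_x$ on the segment
$[\eta_x,\eta_y]$ gives
\[
\langle\eta_y-\eta_x,\ \theta^*+Ax-\theta_i-2\varepsilon K\eta_x\rangle\le0.
\]
Add the same inequality with $x$ and $y$ exchanged, and use \eqref{e:A}:
\[
\|g_i(x)-g_i(y)\|^2\le a^2(\eta_x-\eta_y)^TK(\eta_x-\eta_y)
\le\beta\,\langle g_i(x)-g_i(y),x-y\rangle.
\]
This is the familiar cocoercivity inequality, and completing the square turns it
into \eqref{e:coco}. Finally, a continuous subgradient is a gradient.
\end{proof}

Let $M(x)=\E g_1(x)$. The definitions of $\theta^*$ and $D$ say that $M(0)=0$ and
$M'(0)=I$. Introduce the seminorm $[x]=\E|\langle x,s\rangle|\le C_q\|x\|$.

\medskip\noindent\textbf{Property 2.}
\emph{The matrix $\Var g_1(0)$ is nonsingular, and}
\begin{equation}\label{e:key}
d\le aC_q,\qquad\|M(x)-x\|\le\tfrac\beta2\|x\|\,[x].
\end{equation}

\begin{proof}
The vector $g_1(x)$ is a bounded function of $\theta_1-Ax$. So \eqref{e:ibp} gives
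\[
\partial_vM(x)=\E\,g_1(x)\langle v,s\rangle,
\qquad\text{and in particular}\qquad \E\,g_1(0)s^T=I.
\]
The last identity shows that no nonzero linear functional of $g_1(0)$ vanishes
almost surely. Summing its first $j$ diagonal entries gives
$j\le\E\|g_1(0)\|\|s\|\le aC_q$ for every finite $j\le d$. Finally,
\[
M(x)-x=\int_0^1\E\,\{g_1(\tau x)-g_1(0)\}\langle x,s\rangle\,d\tau,
\]
and the norm of the integrand is at most $\beta\tau\|x\|\,[x]$.
\end{proof}

Thus $d$ is finite, and Section~\ref{s:slt} applies.

\begin{proof}[\textbf{Proof of Theorem~\ref{t:exp}}]
Let $g=\frac1n\sum_ig_i=M+\zeta$ and $\widehat\theta=\theta^*+A\widehat x$. Then
\[
D(\widehat\theta-\theta^*)=\sqrt n\,\widehat x,\qquad
D^{-1}\nabla L(\theta^*)=-\sqrt n\,g(0).
\]
Put $r=24a\sqrt{t/n}$, so that $\frac\beta2C_qr=6\rho$ and
$\sqrt n\,\rho r=24\dm$. Apply \eqref{e:mom} and \eqref{e:markov} to $g(0)$ with
$k=4t$, and apply Lemma~\ref{l:sup} with $\sqrt d\le aC_q/\sqrt d$. With
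probability at least $1-2\cdot16^{-t}\ge1-e^{-t}$,
\begin{equation}\label{e:event}
\|g(0)\|\le\frac r3,\qquad
\sup_{\|x\|\le r}\|\zeta(x)-\zeta(0)\|\le\frac{6.5\,\rho r}{\sqrt d}.
\end{equation}
On this event, \eqref{e:key} gives for $\|x\|\le r$
\begin{equation}\label{e:lin}
\|g(x)-g(0)-x\|\le\frac{6.5\,\rho r}{\sqrt d}+\frac\beta2\,r\,[x]
\le12.5\,\rho r\le\frac58\,r.
\end{equation}
Since $\frac13+\frac58<1$, Lemma~\ref{l:loc} yields $\|\widehat x\|\le r$ and
$\sqrt n\,\|\widehat x+g(0)\|\le12.5\cdot24\,\dm=300\,\dm$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:gauss}}]
Let $\Pi\theta=u$ and $J=\breve D\Pi D^{-1}$. Block inversion gives
\[
\Pi D^{-2}=\breve D^{-2}\big(I_p,\ -D^2_{uv}(D^2_{vv})^{-1}\big).
\]
Hence $JJ^T=I_p$, $T=\sqrt n\,J\widehat x$ and $S=-\sqrt n\,Jg(0)$. So
$S=n^{-1/2}\sum_iY_i$, where the vectors $Y_i=-Jg_i(0)$ are i.i.d., centered and
bounded by $a$. By Property~2 their covariance $\Sigma=J\Var[g_1(0)]J^T$ satisfies
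\begin{equation}\label{e:sig}
0<\sigma_-\le\sigma_+,\qquad p\,\sigma_-^2\le\tr\Sigma\le a^2.
\end{equation}

Let $R=\widehat x+g(0)$, so that $\|T-S\|\le\sqrt n\,\|R\|$. Given an event on
which $\sqrt n\,\|R\|\le b$, put $T^\circ=T$ on it and $T^\circ=S$ elsewhere. Then
\begin{equation}\label{e:transfer}
W_1(T^\circ,Z)\le b+W_1(S,Z),\qquad\Kol(T^\circ,Z)\le C_Ab+\Kol(S,Z).
\end{equation}
The terms involving $S$ are bounded in Theorem~\ref{t:clt}. For any event
contained in \eqref{e:event} we may take $b=300\dm$. This gives \eqref{e:W} and
\eqref{e:KA}.

For \eqref{e:Kp} we bound $C_A$ and improve $b$. In polar coordinates
$\|Z\|=\chi_p\|\Sigma^{1/2}\vartheta\|$, with a unit vector $\vartheta$
independent of $\chi_p$. The density of $\chi_p$ is bounded uniformly in $p$, by
Stirling's formula at its mode. Conditioning on $\vartheta$ gives
$C_A\le C/\sigma_-$.

Bernstein's inequality \citep[Theorems 2.10 and 2.3]{BLM} bounds the $L^k$ norm
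of the mean of $n$ centered i.i.d.\ real variables, of modulus at most $a$ and
variance at most $\sigma_+^2$, by $C(\sigma_+\sqrt{k/n}+ak/n)$. Apply it to
$\langle v,g(0)\rangle$ for unit vectors $v$, with $k=4t$, and integrate over the
law of $s$ by Minkowski's inequality. By \eqref{e:markov}, with probability at
least $1-16^{-t}$,
\begin{equation}\label{e:event2}
[g(0)]\le C\,C_q\,r\,(\sigma_+/a+\sqrt{t/n}).
\end{equation}
We define $T^\circ$ by the intersection of \eqref{e:event} and \eqref{e:event2}.
Its probability is at least $1-3\cdot16^{-t}\ge1-e^{-t}$. On it, use the first
inequality of \eqref{e:lin} at $\widehat x$, together with
$[\widehat x]\le[g(0)]+C_q\|R\|$:
\[
(1-6\rho)\,\|R\|\le C\rho r\Big(\frac1{\sqrt d}+\frac{\sigma_+}a+\sqrt{\frac tn}\Big).
\]
Since $M'(0)=I$, we have $\beta\ge1$, and so $\sqrt{t/n}\le\rho/(2d)$ by
\eqref{e:key}. By $p\le d$ and \eqref{e:sig}, each term in the bracket is at most
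$\sigma_+/(\sigma_-\sqrt p)$. Thus \eqref{e:transfer} holds with
$b=C\sigma_+\dm/(\sigma_-\sqrt p)$, and \eqref{e:Kp} follows.
\end{proof}

\section{Gaussian approximation}\label{s:gar}

It remains to treat sums of bounded i.i.d.\ vectors. The aim here is a short
proof, not a new rate. The Wasserstein rate below is due to \citet{Zhai}, even in
$W_2$, and \citet{FSWW} have removed its logarithm. Sharp bounds over ellipsoids
are given by \citet{Zhilova}.

Like Zhai, we replace the summands one at a time and compute an $L^2$ norm
involving a Gaussian likelihood ratio. Pairing this ratio with the gradient of
the test function avoids his transportation inequality. Hypercontractivity is
used as in \citet{Bonis20}. Related one-step bounds, obtained by diffusion
interpolation, appear in \citet{FKS} and \citet{Bonis26}. The last step, in which
the unknown distance is bounded by a fraction of itself, is classical and is also
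used by \citet{Buzun}.

Let $\gamma\sim\ND(0,I_p)$ and
$P_\kappa F(y)=\E F(\kappa y+\sqrt{1-\kappa^2}\,\gamma)$. The inequality of
\citet{Nelson} states that
\[
\|P_\kappa F(\gamma)\|_m\le\|F(\gamma)\|_2\qquad
\text{for }m\ge2,\quad0\le\kappa\le(m-1)^{-1/2}.
\]
It extends to vector-valued $F$, because $\|P_\kappa F\|\le P_\kappa\|F\|$.

\begin{lemma}\label{l:step}
Let $Y\in\R^p$ be centered, with $\|Y\|\le1$ and covariance $\Sigma$, and let
$Z\sim\ND(0,\Sigma)$. For $m\ge2$ and $k\ge1$ put $\Gamma=(k-1)\Sigma+2mI$ and
$U=U'+\Gamma^{1/2}\gamma$, where $U'$ is integrable and $U',\gamma,Y,Z$ are
independent. Then for every Lipschitz function $h$
\[
|\E h(U+Y)-\E h(U+Z)|\le\frac{3m\sqrt p}{k}\,\|\nabla h(U)\|_{m/(m-1)}.
\]
\end{lemma}

\begin{proof}
Let $X$ be $Y$ or $Z$, and let $v=\tau\Gamma^{-1/2}X$. Shifting $\gamma$ by $v$
multiplies its density by $e_v(\gamma)=\exp(\langle v,\gamma\rangle-\|v\|^2/2)$.
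Therefore
\[
\E h(U+X)-\E h(U)=\int_0^1\E\langle\nabla h(U+\tau X),X\rangle\,d\tau
=\int_0^1\E\langle\nabla h(U),X\rangle\,e_v(\gamma)\,d\tau.
\]
The part $1+\langle v,\gamma\rangle$ of $e_v$ contributes equally for $Y$ and
$Z$, since their first two moments agree. The rest contributes
$\int_0^1\E\langle\nabla h(U),V_\tau(\gamma)\rangle\,d\tau$, where
\[
V_\tau(y)=\E\,X\{e_v(y)-1-\langle v,y\rangle\}.
\]
By H\"older's inequality it suffices to show, for both choices of $X$, that
$\|V_\tau(\gamma)\|_m^2\le2pm^2/k^2$ when $\tau\le1$.

Since $P_\kappa e_v=e_{\kappa v}$, we have $V_\tau=P_{1/\sqrt m}V_{\tau\sqrt m}$.
Also $\E e_v(\gamma)e_{v'}(\gamma)=e^{\langle v,v'\rangle}$ for fixed $v,v'$. Let
$X'$ be an independent copy of $X$, and put $w=m\tau^2X^T\Gamma^{-1}X'$. Nelson's
inequality gives
\begin{equation}\label{e:V}
\|V_\tau(\gamma)\|_m^2\le\|V_{\tau\sqrt m}(\gamma)\|_2^2
=\E\,\langle X,X'\rangle(e^w-1-w).
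\end{equation}
Let $\lambda_j$ be the eigenvalues of $\Sigma$, so that $\sum_j\lambda_j\le1$. The
corresponding eigenvalues $\nu_j$ of $m\tau^2\Gamma^{-1}\Sigma$ are at most
$\min(\lambda_j/2,\,m/k)$. Hence
\[
Q:=\E w^2=\sum_j\nu_j^2\le\min(1/4,\ pm^2/k^2).
\]
If $X=Y$, then $|\langle X,X'\rangle|\le1$ and $|w|\le1/2$, so \eqref{e:V} is at
most $\E w^2=Q$. If $X=Z$, use $\E e^{\nu\xi\xi'}=(1-\nu^2)^{-1/2}$ for
independent standard normal $\xi,\xi'$, and the derivative of this identity in
$\nu$. The right side of \eqref{e:V} then equals
\[
\sum_j\lambda_j\nu_j\Big\{(1-\nu_j^2)^{-1}\prod_i(1-\nu_i^2)^{-1/2}-1\Big\}
\le\frac{(1-Q)^{-3/2}-1}2\le2Q.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:clt}
Let $Y_i\in\R^p$ be i.i.d.\ and centered, with $\|Y_i\|\le a$ and covariance
$\Sigma$. Let $S=n^{-1/2}\sum_{i=1}^nY_i$, and let $Z\sim\ND(0,\Sigma)$ have
anti-concentration constant $C_A$. Then
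\[
W_1(S,Z)\le\frac{10\,a\sqrt p\,\log(en)}{\sqrt n},\qquad
\Kol(S,Z)\le\frac{C\,C_A\,a\sqrt p\,\log^2(en)}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Rescale so that $a=1$. Take copies $Z_i$ of $Z$ and $N\sim\ND(0,2mI)$,
independent of each other and of the $Y_i$. Put
\[
S_k=N+Z_1+\dots+Z_k+Y_{k+1}+\dots+Y_n,\qquad U_k=S_{k-1}-Y_k=S_k-Z_k,
\]
and $\Lambda=3m\sqrt p\,\log(en)$. Apply Lemma~\ref{l:step} to each $U_k$ and sum
the harmonic series. For $0\le j\le n$,
\begin{equation}\label{e:tel}
|\E h(S_j)-\E h(S_n)|\le\Lambda\max_k\|\nabla h(U_k)\|_{m/(m-1)}.
\end{equation}
Here $S_0=N+\sqrt n\,S$, and $S_n$ has the law of $N+\sqrt n\,Z$. Taking $m=2$ and
$1$-Lipschitz $h$ gives
$\sqrt n\,W_1(S,Z)\le\Lambda+2\E\|N\|\le10\sqrt p\,\log(en)$.

For the second bound take $m=2\log(en)$, $\Delta=12\Lambda$ and
$\alpha=C_A\Delta/\sqrt n$. The function $F(z)=\P(\sqrt n\|Z\|>z)$ changes by at
most $\alpha$ on an interval of length $\Delta$. Since $\P(\|Z\|\le2)\ge1/2$, we
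have $C_A\ge1/4$, and hence $\alpha\ge e^{-m}$. Since
$\|N\|_m\le m\sqrt{2p}\le\Lambda$, Markov's inequality gives
$\P(\|N\|>\Delta)\le\alpha$. Put
\[
\delta=\max_j\sup_z|\P(\|S_j\|>z)-F(z)|.
\]
Fix $z\in\R$ and let $h(x)=\min\{1,(\|x\|-z)_+/\Delta\}$. As $\|Y_k\|\le1<\Delta$,
the gradient $\nabla h(U_k)$ vanishes unless $z-\Delta<\|S_{k-1}\|\le z+2\Delta$.
This event has probability at most $\pi:=3\alpha+2\delta$. Since $\pi\ge e^{-m}$,
the right side of \eqref{e:tel} is at most $\pi^{1-1/m}/12\le\pi/4$. Consequently
\begin{align*}
\P(\|S_j\|>z+\Delta)&\le\E h(S_n)+\pi/4\le F(z-\Delta)+\alpha+\pi/4,\\
\P(\|S_j\|>z)&\ge\E h(S_n)-\pi/4\ge F(z+2\Delta)-\alpha-\pi/4.
\end{align*}
Since $z$ and $j$ are arbitrary, $\delta\le3\alpha+(3\alpha+2\delta)/4$. Thus
$\delta\le7.5\,\alpha$. Removing $N$ from $S_0$ costs at most $2\alpha$ more, so
$\Kol(S,Z)\le10\,\alpha$.
\end{proof}

\end{document}
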